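\documentclass[sigconf,nonacm]{acmart}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\db}{\mathbf{D}}
\newcommand{\ba}{\bar{a}}
\newcommand{\kk}{\mathtt{k}}
\newcommand{\sqlra}{\ensuremath{\mathrm{RA}^*}}
\newcommand{\RAT}{\mathrm{RAT}}
\newcommand{\App}{\textsc{Apply}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\target}{\out_{q,\db,\circ}(\ba,\kk)}
\newcommand{\att}[1]{\$#1}
\newcommand{\bag}[1]{\{\!\!\{#1\}\!\!\}}

\begin{document}

\title{Measurability of Queries over Incomplete Numerical Data: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When the missing numbers in a database are treated as random variables, one would like to know how likely it is that a given number of output tuples fall into given intervals. Console, Libkin, and Peterfreund showed that this probability exists for relational algebra over bags with rational arithmetic and summation, and for intervals whose endpoints are rational functions of the nulls of the database. Their proof translates queries into the first-order theory of the reals and applies cell decomposition.

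We give a short elementary proof of their theorem. We evaluate the query in the usual way, record the outcomes of the comparisons made, and use the fact that projections of compact sets are compact. Neither a logical encoding nor real algebraic geometry is needed. The same proof allows arbitrary continuous functions in queries and endpoints, whereas with arbitrary Borel endpoints the statement is false.
\end{abstract}

\maketitle

\section{Introduction}

Aggregate queries are routinely asked over tables in which some numbers are missing. Take, for instance, the SQL query
\begin{center}
\texttt{SELECT SUM(Cost) FROM Expenses}
\end{center}
over a database where one of the costs is a null $\bot_1$, and where the budget, kept in another table, is a null $\bot_2$. No total is certain and every total is possible. If the nulls come with probability distributions, however, we can ask how likely the total is to lie in $[100,200]$, or in $[\bot_2,+\infty)$.

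Console, Libkin, and Peterfreund~\cite{CLP} built a framework for such questions, based on marked nulls~\cite{IL} and on a language \sqlra\ that captures the core of SQL with arithmetic and aggregation. Each question determines a set of answers, called a \emph{target set}. Their measurability theorem \cite[Theorem~10]{CLP} says that target sets always have a probability, so that the computational problems they study are well defined. To prove it, they bound the active domain of answers, translate queries into formulae over the real field that specify the multiplicity of each tuple, verify the translation by induction, and apply cell decomposition~\cite{vdD}.

Could general results on infinite probabilistic databases be used instead? Grohe and Lindner~\cite{GL} proved that relational algebra with aggregation defines measurable maps between spaces of bags, and Dash and Staton~\cite{DS} gave a shorter proof using the bag monad. Results of this kind handle intervals with constant endpoints. Endpoints such as $\bot_2$ raise a further difficulty. An answer belongs to the target set if \emph{some} valuation that produces it meets the requirement on the intervals. This existential quantifier is a projection, and a projection of a Borel set need not be Borel.

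Our goal is a simple proof of the whole theorem, nulls in endpoints included. The idea is to replace Borel sets with \emph{$\sigma$-compact} sets, i.e., countable unions of compact sets, which are closed under projection. An obvious program takes two valuations and checks that they produce the same answer and that the second meets the requirement. Once the outcomes of its comparisons are fixed, a run of this program is a finite system of equations and inequalities. The solutions of such a system form a $\sigma$-compact set, and there are only countably many systems. This is the entire argument.

The tools are classical. Sorting inputs by computation path is the path decomposition of Blum, Shub, and Smale \cite[Section~2.3]{BCSS}, and G\"artner and Ziegler \cite[Corollary~2.6]{GZ} derive from it that sets accepted by real machines are countable unions of closed sets. Using one variable per computed value follows Ben-Or~\cite{BenOr}. Removing a quantifier by $\sigma$-compactness is a standard device; see, e.g.,~\cite{Hanson}. Related case splits appear in the analysis of probabilistic programs~\cite{Mak} and in the conditional worlds of \cite[Section~7]{CLP}. Our contribution is to see that these ideas, applied to a pair of valuations, replace both the encoding of queries and cell decomposition. We prove what we need from them, so the proof of the theorem relies on none of the works above.

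Sections~\ref{sec:background} and~\ref{sec:language} recall the data model and the query language. Section~\ref{sec:qa} derives the theorem from two lemmas and examines which functions can be added to the language. Section~\ref{sec:conclusion} concludes. The proofs of the lemmas, and of the two additional results, are in the Appendix.

\section{Background}
\label{sec:background}

We follow the definitions of~\cite{CLP}, and use the numbering of its arXiv version.

\subsection{Incomplete Databases}

In an \emph{incomplete database} $\db$, each relation is a finite bag of tuples whose entries are real numbers or \emph{nulls}. A null may occur several times. Let $\bot_1,\ldots,\bot_n$ be the nulls of $\db$. A \emph{valuation} $v$ gives a real value to each of them, so we identify it with a point of $\bbR^n$. Substituting these values yields a complete database $v(\db)$. For a query $q$, we write
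\[
F(v) := q(v(\db)), \qquad v\in\bbR^n .
\]

\subsection{Answer Spaces}

The nulls are independent real random variables, and their joint distribution is a probability measure $P_V$ on the Borel sets of $\bbR^n$. In~\cite{CLP}, this space is pushed forward first along $v\mapsto v(\db)$ and then along $q$. At each step, a set is declared measurable when its preimage is; such sets already form a $\sigma$-algebra. The result is the \emph{answer space}, with domain $X_{q,\db}=F(\bbR^n)$, with $\sigma$-algebra
\begin{equation}
\label{eq:sigma}
\Sigma_{q,\db}=\{A\subseteq X_{q,\db} \mid F^{-1}(A)\text{ is Borel}\},
\end{equation}
and with probability $P_{q,\db}(A)=P_V(F^{-1}(A))$. Note that $\Sigma_{q,\db}$ does not depend on the distributions.

\section{Query Language}
\label{sec:language}

The queries of \sqlra\ are given by the grammar
\[
\begin{array}{rcl}
q & := & R \mid \pi_{\att{i_1},\ldots,\att{i_l}}(q) \mid \sigma_\theta(q) \mid q\times q \mid q\cup q \mid q\setminus q\\[2pt]
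  &    & \mid \App_f(q) \mid \sum_{\att{i_1},\ldots,\att{i_l}}^{\att{j}}(q)
\end{array}
\]
Here $\att{i}$ is the $i$th attribute, $l\ge 0$, the condition $\theta$ is $\att{i}=\att{j}$ or $\att{i}<\att{j}$, and $f$ belongs to $\RAT$, the set of ratios $g/h$ of polynomials with real coefficients.

All operations act on bags. Duplicates survive projection and selection. Multiplicities are multiplied by $\times$, added by $\cup$, and subtracted by $\setminus$, with negative results replaced by $0$. The operation $\App_f$ extends each tuple with the value of $f$ on it. Summation groups the tuples by $\att{i_1},\ldots,\att{i_l}$ and returns one tuple per group, made of the grouping values and the sum of $\att{j}$ over the group. For $l=0$ it always returns one tuple, which is $(0)$ on the empty bag.

Division by zero is left unspecified in~\cite{CLP}. To be definite, we let $g/h$ have value $0$ wherever $h$ vanishes. Appendix~\ref{app:eval} explains why the other natural conventions work equally well.

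\section{Query Answering}
\label{sec:qa}

\subsection{Target Sets}

An \emph{interval tuple} $\ba$ has one interval for each attribute of the output. Each end of an interval may be open or closed, and each endpoint is $\pm\infty$ or a function in $\RAT$ of the nulls of $\db$. Evaluating the endpoints at a valuation $w$ gives a tuple $w(\ba)$ of real intervals. For a bag $B$, let $\#(w(\ba),B)$ be the number of tuples of $B$, counted with multiplicity, whose entries all lie in the corresponding intervals.

\begin{definition}[{\cite[Definition~9]{CLP}}]
For an integer $\kk\ge0$ and $\circ\in\{<,=,>\}$, the \emph{target set} is
\[
\target := \{F(w) \mid w\in\bbR^n,\ \#(w(\ba),F(w))\circ\kk\}.
\]
\end{definition}

It is tempting to identify the target set with the set of valuations
\[
O:=\{w\in\bbR^n \mid \#(w(\ba),F(w))\circ\kk\}.
\]
But the target set is $F(O)$, so by~(\ref{eq:sigma}) the set that has to be Borel is $F^{-1}(F(O))$. It equals $O$ when $\ba$ has no nulls, and can be larger otherwise.

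\begin{example}
\label{ex:saturation}
Let $\db$ have relations $R=\bag{(\bot_1)}$ and $S=\bag{(\bot_2)}$, and let $q=R$, so that $F(x,y)=\bag{(x)}$. Ask for exactly one tuple in $[\bot_2,+\infty)$. Then $O=\{(x,y)\mid x\ge y\}$, whereas $F^{-1}(F(O))=\bbR^2$.
\end{example}

The proof in the arXiv version of~\cite{CLP} treats $O$. Reaching $F^{-1}(F(O))$ takes one more existential quantifier, which their method can also accommodate. We treat the latter set directly.

\subsection{Measurability of Target Sets}

\begin{theorem}[{\cite[Theorem~10]{CLP}}]
\label{th:main}
Let $q$ be an \sqlra\ query, $\db$ an incomplete database, $\ba$ an interval tuple, $\kk\ge0$ an integer, and $\circ\in\{<,=,>\}$. Then
\[
\target\in\Sigma_{q,\db}.
\]
\end{theorem}

By a \emph{program} with $d$ inputs we mean a deterministic algorithm that has ordinary discrete memory and write-once real registers $z_1,z_2,\ldots$, the first $d$ of which hold the input. Only two kinds of instructions touch the registers:
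\begin{itemize}
\item an \emph{assignment} sets the first unused register $z_{m+1}$ to $f(z_1,\ldots,z_m)$, for some $f\in\RAT$;
\item a \emph{comparison} names two used registers $z_i,z_j$, and reports which of $z_i<z_j$, $z_i=z_j$, $z_i>z_j$ holds.
\end{itemize}
The discrete memory may store counters and lists of register names. The outcomes of comparisons are all that it ever learns about the input. An input is \emph{accepted} if the run on it halts in an accepting state.

The first lemma has nothing to do with databases.

\begin{lemma}
\label{lm:proj}
If $A\subseteq\bbR^d$ is the set of inputs accepted by a program, and $n\le d$, then the projection of $A$ on the first $n$ coordinates is $\sigma$-compact, and hence Borel.
\end{lemma}

The second says only that queries can be evaluated.

\begin{lemma}
\label{lm:eval}
For $q,\db,\ba,\kk,\circ$ as in Theorem~\ref{th:main}, there is a program with $2n$ inputs that accepts exactly the set
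\[
W:=\{(v,w) \mid F(v)=F(w)\ \text{ and }\ \#(w(\ba),F(w))\circ\kk\}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By the definition of target sets, $F(v)\in\target$ if and only if $(v,w)\in W$ for some $w$. So $F^{-1}(\target)$ is the projection of $W$ on the first $n$ coordinates. It is Borel by Lemmas~\ref{lm:proj} and~\ref{lm:eval}, and~(\ref{eq:sigma}) gives the theorem.
\end{proof}

The set $O=\{w\mid (w,w)\in W\}$ is accepted by a program too, so it is Borel as well. Thus the probability exists also if one prefers to measure $O$, as the sampling algorithm of \cite[Section~6]{CLP} does.

\subsection{Beyond Rational Functions}

What did the proof need to know about rational functions? Only that their graphs are $\sigma$-compact.

\begin{corollary}
\label{cr:ext}
Theorem~\ref{th:main} still holds if $\App$ and the endpoints of $\ba$ may use any functions $\bbR^r\to\bbR$ with $\sigma$-compact graphs, in particular any continuous functions.
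\end{corollary}

This covers the exponential, rounding, and the sine. The last two define the integers inside the reals, so finite cell decompositions are no longer available for them.

One cannot go all the way to Borel functions. Consequently, a proof of Theorem~\ref{th:main} has to use more than the Borel measurability of the query and of the endpoints.

\begin{proposition}
\label{pr:borel}
If endpoints may be arbitrary Borel functions of the nulls, then Theorem~\ref{th:main} fails, already for $q=R$ and a database with two nulls.
\end{proposition}

\section{Conclusion}
\label{sec:conclusion}

Target sets are measurable because a query inspects real numbers only through finitely many comparisons, and because $\sigma$-compact sets are closed under projection. The argument applies to any further operator that a program can evaluate, such as sorting or taking a median. Unlike the method of~\cite{CLP}, it does not show that the preimages of target sets are semialgebraic, which the theorem does not require. A natural next question is for which classes of queries and interval tuples the sets $O$ and $F^{-1}(F(O))$ have the same probability.

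\onecolumn
\appendix

\section{Proofs of Section~\ref{sec:qa}}

\subsection{Proof of Lemma~\ref{lm:proj}}

Closed and open subsets of $\bbR^N$ are $\sigma$-compact: a closed set is the union of its intersections with the cubes $[-j,j]^N$, and an open set is the union of the closed rational boxes it contains. Countable unions, finite intersections, and projections of $\sigma$-compact sets are $\sigma$-compact, because intersections and continuous images of compact sets are compact.

The \emph{trace} of an accepting run is the finite word over $\{<,=,>\}$ that lists the outcomes of its comparisons. There are countably many traces. Fix one, $\tau$. Since the program learns nothing else about its input, all accepting runs with trace $\tau$ execute the same finite sequence of instructions, on the same registers $z_1,\ldots,z_N$. Let $Z_\tau$ be the set of points $z\in\bbR^N$ that satisfy
\begin{itemize}
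\item the equation $z_{m+1}=f(z_1,\ldots,z_m)$ of each assignment in this sequence, and
\item the relation $z_i<z_j$, $z_i=z_j$, or $z_i>z_j$ that $\tau$ records for each comparison.
\end{itemize}
A comparison defines an open or a closed set. An assignment with $f=g/h$ defines the set
\[
\big(\{h\neq0\}\cap\{z_{m+1}\cdot h=g\}\big)\ \cup\ \{h=z_{m+1}=0\},
\]
which is built from one open and two closed sets. Hence $Z_\tau$ is $\sigma$-compact.

If an input is accepted with trace $\tau$, then the final contents of the registers form a point of $Z_\tau$ that begins with this input. Conversely, take $z\in Z_\tau$ and run the program on its first $d$ coordinates. By induction on the number of steps, the run follows the fixed sequence of instructions, each assignment writes the next coordinate of $z$, and each comparison has the outcome recorded in $\tau$. So the run accepts.

Therefore, the projection of $A$ on the first $n$ coordinates is the union, over all traces $\tau$, of the projections of the sets $Z_\tau$ on these coordinates. This union is $\sigma$-compact. \qed

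\subsection{Proof of Lemma~\ref{lm:eval}}
\label{app:eval}

We store a bag as a list of rows, one for each occurrence of a tuple, where a row is a tuple of register names. Equality of rows is tested by comparing their entries. The program computes $F(v)$ bottom-up along $q$.
\begin{itemize}
\item \emph{Base relation.} Load its constants by assignments, and use the input register of $v(\bot_i)$ for $\bot_i$.
\item \emph{Projection, product, union.} These only copy and rearrange register names.
\item \emph{Selection.} Make one comparison per row, and keep the rows that pass.
\item $\App_f$. Make one assignment per row, and append the new register to the row.
\item \emph{Difference.} For each row of the second list, delete one equal row from the first list, if there is one.
\item \emph{Summation.} Start with an empty output list, or with the single row $(0)$ if $l=0$. For each input row, look for an output row with the same grouping values. If there is one, add the input row's entry $\att{j}$ to its last entry, using a new register. Otherwise, output a new row made of the grouping values and the entry $\att{j}$.
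\end{itemize}
Each step halts and yields the bag prescribed in Section~\ref{sec:language}. The program computes $F(w)$ in the same way, and tests $F(v)=F(w)$ by checking that both differences of the two bags are empty. It then evaluates the finite endpoints of $\ba$ at $w$, compares them with the entries of each row of $F(w)$, and counts the rows that lie in $w(\ba)$. It accepts if the two bags are equal and the count is $\circ\,\kk$. \qed

\paragraph{Division by zero}
A program can compute a denominator and compare it with $0$ before dividing. It can therefore substitute any other default value, or discard the offending tuple. If answers and endpoints are instead left undefined at such valuations, the program rejects there, and the same proof applies with $F$ a partial map.

\subsection{Proof of Corollary~\ref{cr:ext}}

Allow assignments $z_{m+1}:=f(z_{i_1},\ldots,z_{i_r})$ with the new functions. The proof of Lemma~\ref{lm:eval} is unchanged. In the proof of Lemma~\ref{lm:proj}, such an assignment defines the preimage of the graph of $f$ under the continuous map $z\mapsto(z_{i_1},\ldots,z_{i_r},z_{m+1})$. This preimage is a countable union of closed sets, so it is $\sigma$-compact, as required. Finally, the graph of a continuous function is closed, and hence $\sigma$-compact. \qed

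\subsection{Proof of Proposition~\ref{pr:borel}}

By a theorem of Souslin \cite[Section~14]{Kechris}, there is a Borel set $B\subseteq\bbR^2$ whose projection $C$ on the first coordinate is not Borel. Take $\db$ and $q$ from Example~\ref{ex:saturation}. Define a Borel function $e$ by $e(x,y)=x$ if $(x,y)\in B$, and $e(x,y)=x+1$ otherwise. Ask for exactly one tuple in $[e(\bot_1,\bot_2),+\infty)$. Then $O=B$, so the preimage of the target set under $F$ is $C\times\bbR$. This set is not Borel, since its section at $y=0$ is $C$. \qed

\end{document}
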